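# Self-Triggered Output-Feedback Control Under Disturbances and Noise Can Need Exponentially More Samples Than Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-triggered control (STC) is often designed as a worst-case prediction of periodic event-triggered control (PETC). We show that, for linear output feedback with bounded disturbances and noise, a gap between the two remains however well the prediction is computed. For each $K\ge1$ and all large $n$, we construct a loop of plant order at most $n$, with an absolute triggering threshold, that has the following property. Every deterministic STC whose ultimate bound is within a factor $K$ of that of PETC has a worst-case average sampling rate $\exp(\Omega(n/K^2))$ times larger.

We then give a nearly matching STC for all observable plants with convex, symmetric uncertainty sets, those of the initial state and the noise being full-dimensional. It requires the hold error of PETC to be at most a fixed multiple of the noise bound, and $K$ to exceed a corresponding constant. Over this class, the largest rate ratio is $e^{\Theta(n)}$ for fixed $K$, and it is polynomial in $n$ if and only if $K=\Omega(\sqrt n)$.

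## 1 Introduction

In PETC [2], a sensor inspects the plant output at every step and transmits when it has moved far enough. In STC [3], the sensor is idle between samples, and the controller chooses each sampling time in advance. With disturbances and noise, this choice can be made by set-based prediction [1, 4].

The Preventive STC (PSTC) of Gleizer and Mazo [1] does so for dynamic output feedback of continuous-time plants. It samples no later than the first instant at which PETC could trigger. On a four-state example it nearly reproduces the control performance of PETC, with more frequent samples. Its authors suggest richer set descriptions and tighter bounds on a quadratic program as ways of reducing the difference. We ask how much any such improvement can achieve.

Existing comparisons concern other settings. Event triggering beats periodic sampling by a constant factor for a stochastic integrator [5], and the timing of events carries information [9]. For quadratic gains, the event-triggered controller of [6] matches the optimal periodic rate in the worst case. Under technical assumptions, event-triggered state feedback cannot improve both that rate and the $\ell_2$ gain [7]. Without disturbances, state-feedback STC can even sample less than its reference PETC [8]. We know of no earlier bound, in terms of the plant order, on the gap between PETC and the best STC under noisy output feedback.

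This work makes two contributions.

1. We construct loops in which PETC samples at an exponentially small rate under *every* admissible disturbance, while every preventive STC samples at every step. An exponential gap persists if the STC may use any control law and lose any constant factor in the ultimate bound.
2. We design an STC that attains the exponent of this gap up to a factor logarithmic in the permitted loss. It applies when the hold error of PETC is at most a fixed multiple of the noise bound, and the permitted loss exceeds a corresponding constant.

Several tools are borrowed. Hiding a signal and its negative from an adaptive sampler is the argument of Bakhvalov [10]. Our frequencies come from the power sums of Erdős and Rényi [11], and from those that Andersson [13] built on an estimate of Katz [12]. The upper bound uses the tensor lifting of Barvinok [14] and determinant maximization as in [15].

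The closest mathematical results are static. Discretizing the uniform norm can take exponentially many points [16], and approximating symmetric convex bodies with polynomially many vertices costs a factor of order $\sqrt n$ in the worst case ([14], [17, Remark 5.5]). Here the sampling must be causal, and the comparison is with the traffic of a persistently disturbed closed loop.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B(r)$ for the closed ball of radius $r$, and $\mathrm j$ for the imaginary unit. The vector of ones is $\mathbf 1$. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and set $\mathcal D^m:=\{x\in\mathbb C^m:\max_i|x_i|\le1\}$. A set $\mathcal X$ is symmetric if $\mathcal X=-\mathcal X$, and $\operatorname{aconv}\mathcal X$ is the closed convex hull of $\mathcal X\cup-\mathcal X$. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants.

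## 2 Preliminaries

### 2.1 Periodic event-triggered control

As in [1], the plant has order $n_{\rm p}$ and the controller runs with period $h$:

$$\dot\xi_{\rm p}=A_{\rm p}\xi_{\rm p}+B_{\rm p}\hat\upsilon+E\omega,\qquad \psi=C_{\rm p}\xi_{\rm p}+\nu,\tag{1}$$

$$\xi_{\rm c}(k+1)=A_{\rm c}\xi_{\rm c}(k)+B_{\rm c}\hat\psi(k),\qquad \upsilon(k)=C_{\rm c}\xi_{\rm c}(k)+D_{\rm c}\hat\psi(k),\tag{2}$$

with $\xi_{\rm c}(0)=0$. Performance is measured on a regulated output $z=C_{\rm z}\xi_{\rm p}$.

A *scenario* consists of an initial state in $\mathcal X_0$, a piecewise continuous disturbance $\omega$ with values in $\mathcal W$, and noise values $\nu(kh)\in\mathcal V$. In the *zero scenario* all three vanish.

**Assumption 1.** The pair $(A_{\rm p},C_{\rm p})$ is observable. The sets $\mathcal X_0,\mathcal W,\mathcal V$ are compact, convex and symmetric, and $\mathcal X_0$ and $\mathcal V$ have nonempty interior.

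At the sampling steps $0=k_0<k_1<\cdots$, the held values $\hat\psi$ and $\hat\upsilon$ are reset to $\psi(k_bh)$ and $\upsilon(k_b)$. Following the hybrid model of [1, Sec. 3.1], put $\zeta(k):=(\psi(kh),\,C_{\rm c}\xi_{\rm c}(k)+D_{\rm c}\psi(kh))$. PETC takes $k_{b+1}$ to be the first $k>k_b$ such that

$$|\zeta(k)-\zeta(k_b)|^2>\sigma^2|\zeta(k)|^2+\epsilon^2\quad\text{or}\quad k=k_b+\bar\kappa .\tag{3}$$

Here $0\le\sigma<1$, $\epsilon\ge0$, and $\bar\kappa$ is a positive integer. A *loop* is a choice of all these data satisfying Assumption 1.

**Definition 1.** Let $\Lambda\ge1$. A loop is *$\Lambda$-tuned* if there is $\bar v>0$ with $\mathcal B(\bar v)\subseteq\mathcal V$ such that, in every scenario,
$$|\psi(kh)-\psi(k_bh)|\le\Lambda\bar v\qquad\text{for } k_b<k<k_{b+1}.$$

When $\sigma=0$, it suffices that $\epsilon\le\Lambda\bar v$.

### 2.2 Two known estimates

The first estimate combines symmetrization, the contraction principle and Massart's lemma.

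**Lemma 1** ([18, Chap. 26])**.** *Let $\mathcal F$ be the convex hull of at most $M$ continuous real functions bounded by one in modulus. If $\theta_1,\dots,\theta_m$ are independent and identically distributed, then*
$$\mathbb E\sup_{p\in\mathcal F}\Big(\frac1m\sum_i|p(\theta_i)|-\mathbb E|p(\theta_1)|\Big)\le2\sqrt{\frac{2\ln M}{m}}.$$

**Lemma 2** ([12], [13, Lemma 1 and Sec. 3])**.** *Let $q\ge2$ be a power of two, $r\ge2$ an integer, and $J=q^r-1$. There are $J$-th roots of unity $w_1,\dots,w_q\notin\{1,-1\}$ such that $|\sum_iw_i^k|\le(r-1)\sqrt q$ whenever $J$ does not divide $k$.*

The $w_i$ of [13] are values of an injective character of $\mathbb F_{q^r}^\times$ at points outside $\mathbb F_q$. Hence none equals $1$. None equals $-1$ because $J$ is odd.

## 3 Problem definition and main results

**Definition 2.** An *STC* for plant (1) is any deterministic rule that receives $\psi(k_bh)$ at step $k_b$, starting from $k_0=0$. From the samples received so far, it selects $k_{b+1}>k_b$ and the input to be held until then. It is *$K$-preventive* if, in every scenario, $|\psi(kh)-\psi(k_bh)|\le K\epsilon$ for $k_b<k<k_{b+1}$.

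An STC may use the exact model and uncertainty sets, with unlimited memory and computation. For $\sigma=0$, PSTC is 1-preventive by design. So is any refinement of it that still samples no later than PETC would.

For PETC or an STC, the worst-case average sampling rate and the ultimate bound are

$$\rho:=\sup_{\text{scenarios}}\ \limsup_{k\to\infty}\frac{\#\{b:k_b<k\}}{k},\qquad \gamma:=\sup_{\text{scenarios}}\ \limsup_{t\to\infty}|z(t)|.$$

Subscripts P and S refer to PETC and STC. Both are judged by their worst case, so PETC gains nothing from benign disturbances.

**Problem 1.** Determine the growth of
$$\Pi_\Lambda(n,K):=\sup\ \inf\{\rho_{\rm S}/\rho_{\rm P}:\ \gamma_{\rm S}\le K\gamma_{\rm P}\},$$
where the supremum is over $\Lambda$-tuned loops with $n_{\rm p}\le n$, and the infimum is over all STCs.

Our first result concerns the preventive approach itself.

**Theorem 1.** *Let $K\ge1$ and $n\ge CK^2\ln(2K)$. There is a 7-tuned loop with $n_{\rm p}\le n$, Hurwitz $A_{\rm p}$, scalar control input and measurement, and $\sigma=0$, such that $\rho_{\rm P}\le e^{-cn/K^2}$, while every $K$-preventive STC samples at every step of the zero scenario.*

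The second covers every STC.

**Theorem 2.** *Let $\Lambda\ge7$, $K\ge1$ and $n\ge2$.*

*(i) If $n\ge CK^2\ln(2K)$, then $\Pi_\Lambda(n,K)\ge e^{cn/K^2}$.*

*(ii) If $K\le c\sqrt n$, then $\Pi_\Lambda(n,K)\ge n^{c\sqrt n/K}$.*

*(iii) If $K\ge26\Lambda$, then*
$$\Pi_\Lambda(n,K)\le18\log_2(2+2\Lambda)\,\min\{K^2,n\}^{4\lceil226\Lambda^2n/K^2\rceil}.$$

Where (i) and (iii) both apply, their exponents differ by a factor $O(\Lambda^2\ln K)$. Comparing (iii) with (i), and then with (ii), gives the following.

**Corollary 1.** *Fix $\Lambda\ge7$. For every fixed $K\ge26\Lambda$, we have $\Pi_\Lambda(n,K)=e^{\Theta(n)}$. For a sequence $K_n\ge26\Lambda$, the quantity $\Pi_\Lambda(n,K_n)$ is polynomially bounded if and only if $\liminf_n K_n/\sqrt n>0$.*

Section 4 proves the upper bound, and Section 5 proves the lower bounds.

## 4 Self-triggered control implementation

We run a copy of PETC inside the controller and feed it with predicted outputs. If the prediction error is a bounded multiple of $\bar v$, the resulting trajectories are scaled PETC trajectories. The task is to obtain such predictions from few samples.

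Fix a $\Lambda$-tuned loop with $n_{\rm p}\le n$, where $n\ge2$. Put $\Phi:=e^{A_{\rm p}h}$, and let $\varrho$ be the maximum of 1 and the spectral radius of $\Phi$. Let $\mathcal X_{\rm w}(\kappa)$ be the set of states reachable from the origin at time $\kappa h$ by the disturbance alone. Since $\rho_{\rm P}\ge1/\bar\kappa$, we may define
$$N:=\lceil1/\rho_{\rm P}\rceil-1,\qquad\text{so that}\qquad N<1/\rho_{\rm P}\le N+1.$$

A small PETC rate limits how fast uncertainty can grow. The proof of the next lemma is in Appendix A.

**Lemma 3.** *Suppose $N\ge1$. Then:*

*(a) $|C_{\rm p}x+v|\le\Lambda\bar v$ for all $0\le\kappa\le N$, $x\in\mathcal X_{\rm w}(\kappa)$ and $v\in\mathcal V$;*

*(b) $\varrho^N\le1+\Lambda$.*

Over $N$ steps, the unknown part of the output is therefore close to a free response. To extrapolate free responses, choose an integer $d\ge1$ and set

$$D:=\binom{n+d-1}{d},\quad Q:=\lceil2D^2\log_2(2+2\Lambda)\rceil,\quad P:=\Big\lfloor\frac{N}{(D+1)Q}\Big\rfloor,\quad \tau:=(6D)^{\frac1{2d}}.$$

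Note that $D\ge d+1$. The following is proved in Appendix B.

**Lemma 4.** *Suppose $P\ge1$. There are an integer $1\le L\le N-P$ and a nonempty set $\mathcal I\subseteq\{0,\dots,L-1\}$ with at most $2D-1$ elements such that, for all $x$ and all $L\le k<L+P$,*
$$|C_{\rm p}\Phi^kx|\le\tau\max_{i\in\mathcal I}|C_{\rm p}\Phi^ix|.$$

For $P\ge1$, define the scheduled steps
$$\mathcal S:=\{0,\dots,L-1\}\cup\{lP+i:\ l\ge0,\ i\in\mathcal I\}.$$
Let $\psi^{\rm u}(k)$ be the response of $C_{\rm p}\xi_{\rm p}(kh)$ to the past control inputs alone. The controller knows this signal. Put $y(k):=\psi(kh)-\psi^{\rm u}(k)$.

For $k<L$, set $\tilde\psi(k):=\psi(kh)$. For $k\ge L$, write $k=lP+k'$ with $l\ge0$ and $L\le k'<L+P$, and set

$$\tilde x_l\in\arg\min_x\max_{i\in\mathcal I}|y(lP+i)-C_{\rm p}\Phi^ix|,\qquad \tilde\psi(k):=C_{\rm p}\Phi^{k'}\tilde x_l+\psi^{\rm u}(k).\tag{4}$$

Ties are broken by a fixed rule. The *virtual PETC* is (2)–(3) fed with $\tilde\psi$ in place of $\psi$, and with margin $K_d\epsilon$ in place of $\epsilon$, where
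$$K_d:=(2\tau+1)\Lambda.$$

**Algorithm 1** (executed at step $k_b$)

1. Store $\psi(k_bh)$, execute step $k_b$ of the virtual PETC, and apply its held input to the plant.
2. Set $k\gets k_b+1$.
3. While $k\notin\mathcal S$ and the virtual PETC does not sample at $k$, execute its step $k$ and set $k\gets k+1$.
4. Return $k_{b+1}\gets k$.

Prediction (4) uses only scheduled samples strictly before $k$. Thus line 3 needs no data beyond step $k_b$, and Algorithm 1 is an STC.

**Theorem 3.** *For every $\Lambda$-tuned loop with $n_{\rm p}\le n$, where $n\ge2$, and every integer $d\ge1$, there is an STC with*
$$\gamma_{\rm S}\le K_d\gamma_{\rm P},\qquad\rho_{\rm S}\le18\log_2(2+2\Lambda)\,D^4\rho_{\rm P}.$$

*Proof.* Since $4D(D+1)Q\le18\log_2(2+2\Lambda)D^4$, it suffices to bound $\rho_{\rm S}$ by $4D(D+1)Q\rho_{\rm P}$.

If $P=0$, then $1/\rho_{\rm P}\le N+1\le(D+1)Q$. The STC can then sample at every step and reproduce PETC exactly.

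If $P\ge1$, use Algorithm 1. Let $x_l$ be the state at step $lP$ of the plant with zero control input, in the same scenario. By Lemma 3(a), the objective in (4) is at most $\Lambda\bar v$ at $x_l$, and hence also at $\tilde x_l$. Therefore
$$|C_{\rm p}\Phi^i(\tilde x_l-x_l)|\le2\Lambda\bar v\qquad(i\in\mathcal I).$$
Lemma 4 and a second use of Lemma 3(a) show that $\tilde\nu(k):=\tilde\psi(k)-C_{\rm p}\xi_{\rm p}(kh)$ satisfies
$$|\tilde\nu(k)|\le2\tau\Lambda\bar v+\Lambda\bar v=K_d\bar v\qquad(k\ge L).$$
For $k<L$, $\tilde\nu(k)$ is the actual noise.

It follows that $(\xi_{\rm p}(0),\omega,\tilde\nu)/K_d$ is a scenario. By homogeneity of (1)–(3), the plant and virtual PETC signals, divided by $K_d$, form the original PETC run in that scenario. Hence $\gamma_{\rm S}\le K_d\gamma_{\rm P}$, and the virtual samples have rate at most $\rho_{\rm P}$.

Finally, $1/\rho_{\rm P}\le N+1\le2P(D+1)Q$. Adding the scheduled samples gives
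$$\rho_{\rm S}\le\rho_{\rm P}+\frac{2D-1}{P}\le4D(D+1)Q\rho_{\rm P}.\qquad\square$$

*Proof of Theorem 2(iii).* Take $d=\lceil226\Lambda^2n/K^2\rceil$. Since $K\ge26\Lambda$,
$$1+\frac nd\le\Big(\frac1{676}+\frac1{226}\Big)\frac{K^2}{\Lambda^2}\le\Big(\frac{K}{13\Lambda}\Big)^2.$$
From $D\le(e(1+n/d))^d$ we obtain $K_d\le3\Lambda\sqrt{6e(1+n/d)}\le K$ and $D\le K^{2d}$. Also $D\le n^d$. Theorem 3 now gives the claim. $\square$

**Remark 1.** Theorem 3 allows unstable plants, dynamic controllers and $\sigma>0$. It bounds communication only. We do not claim that $N$ or $\mathcal I$ can be computed efficiently.

## 5 Worst-case example

The example is a first-order process loaded by a bank of lightly damped oscillators. Their phases can align into a short pulse, but only rarely. PETC sees each pulse and reacts to it. Outside the pulse, the load can stay below the noise bound, so an STC gets no warning.

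### 5.1 Pulse banks

**Definition 3.** Let $0<\delta\le1/20$, $0<h\le1$ and $s\ge1$. Let $J,R$ be positive integers with $T:=Jh\ge1$. A *pulse bank* consists of:

- distinct frequencies $\theta_1,\dots,\theta_m\in(0,\pi)$;
- positive weights $a_i$ with sum one;
- a compact, convex, symmetric set $\mathcal W\subseteq\mathcal D^m$ with nonempty interior, which contains $\mathbf 1$ and is invariant under $U(t):=\operatorname{diag}(e^{\mathrm j\theta_it})$ for all real $t$.

The functions $f_x(t):=\operatorname{Re}\sum_ia_ix_ie^{\mathrm j\theta_it}$ must satisfy:

**(B1)** $|f_{\mathbf 1}(kh)|\le2\delta$ for all integers $k$ with $R\le|k|\le J$.

**(B2)** For each $x\in\mathcal W$, at most $s$ integers $k\in[0,J)$ have $|f_x(kh)|>3\delta$.

Appendix C gives two constructions.

**Lemma 5.** *Let $0<\delta\le1/20$, $h\in\{\delta,1\}$ and $J=\lfloor\frac14e^{m\delta^2/32}\rfloor$, and suppose $Jh\ge1$. There is a pulse bank with $m$ frequencies, $\mathcal W=\mathcal D^m$ and $s=2/(h\delta^2)$. It has $R=1$ if $h=1$, and $R=\lceil\delta^{-2}\rceil$ if $h=\delta$.*

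**Lemma 6.** *There is $C_0\ge4$ with the following property. Let $0<h=\delta\le1/20$, let $q$ be a power of two, and let $r\ge2$ be an integer with $C_0(r-1)\le\delta\sqrt q$. Then there is a pulse bank with at most $q$ frequencies, $J=q^r-1$, $R=\lceil C_0\delta^{-2}\rceil$ and $s=C_0\delta^{-2}$.*

### 5.2 The event-triggered loop

Given a pulse bank, consider the following plant of order $2m+1$, with state $(\chi,z)\in\mathbb C^m\times\mathbb R$:

$$\begin{aligned}\dot\chi_i&=(\mathrm j\theta_i-1/T)\chi_i+\omega_i/T,&\mu&=\operatorname{Re}\textstyle\sum_ia_i\chi_i,\\ \dot z&=-z+\mu+\hat\upsilon,&\psi&=\mu+\tfrac\delta3z+\nu .\end{aligned}\tag{5}$$

The disturbance set is the bank's $\mathcal W$. The remaining data are

$$\mathcal X_0=\mathcal W\times[-1,1],\quad\mathcal V=[-2\delta,2\delta],\quad\upsilon=-\hat\psi,\quad\sigma=0,\quad\epsilon=14\sqrt2\,\delta,\quad\bar\kappa=J.$$

The inequality in (3) becomes $|\psi(kh)-\psi(k_bh)|>14\delta$, so the loop is 7-tuned.

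The plant has the distinct stable eigenvalues $-1$ and $-1/T\pm\mathrm j\theta_i$. The first is visible in $\psi$ through $z$. Each nonreal eigenvalue $\lambda$ is visible in $\mu$, and enters $\psi$ with the nonzero factor $1+\delta/(3\lambda+3)$. Thus the plant is observable.

**Lemma 7.** *This loop has $\rho_{\rm P}\le5s/(\delta J)$. If $h=\delta$, it also has $\gamma_{\rm P}\le23\delta$.*

*Proof.* The signal $\tilde\chi(t):=U(-t)\chi(t)$ obeys $T\dot{\tilde\chi}=U(-t)\omega-\tilde\chi$. It is a weighted average of points of $\mathcal W$, so both $\tilde\chi$ and $\chi$ stay in $\mathcal W$. Each coordinate of $\tilde\chi$ moves at speed at most $2/T$. In particular, $|\mu|\le1$ and $|\dot\mu|\le\pi+2/T<6$.

On $[kh,(k+1)h)$ we have
$$\dot z+z=[\mu(t)-\mu(kh)]-\tfrac\delta3z(kh)-\nu(kh)+[\psi(kh)-\hat\psi(k)].$$
If $|z(kh)|\le3$, the right-hand side has modulus at most $\min\{2,6h\}+17\delta\le3$. By induction, $|z|\le3$ at all times. The same estimate gives $\gamma_{\rm P}\le23\delta$ when $h=\delta$.

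Now split the steps into blocks of length $\lceil\delta J/2\rceil\le J$. At offset $k$ in a block starting at $k'$, the speed bound gives
$$|\mu((k'+k)h)-f_{\chi(k'h)}(kh)|\le2k/J\le\delta.$$
By (B2), all but at most $s$ steps of the block have $|\mu|\le4\delta$, and hence $|\psi|\le7\delta$. Call the remaining steps exceptional.

If neither endpoint of an inter-sample interval is exceptional, the two samples differ by at most $14\delta$. That interval must then have length $J$. Each exceptional step is an endpoint of at most two intervals, so
$$\rho_{\rm P}\le\frac1J+\frac{2s}{\lceil\delta J/2\rceil}\le\frac{5s}{\delta J}.\qquad\square$$

### 5.3 Hidden pulses

**Lemma 8.** *Consider any STC for plant (5).*

*(a) If $R=1$, $K\epsilon<\frac12-\frac\delta6$, and the STC is $K$-preventive, then it samples at every step of the zero scenario.*

*(b) If $\gamma_{\rm S}<1/28$, then $\rho_{\rm S}\ge1/(2R)$.*

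*Proof.* Let $\mathcal K$ be the set of sampling steps in the zero scenario. Call a step *free* if its distance from $\mathcal K$ is at least $R$. Choose any set of free steps $k_*$ with mutual distances greater than $2J$, and write $t_*=k_*h$. With $\beta(t):=\frac12\max\{0,1-|t|/T\}$, define
$$\chi(t):=\sum_{k_*}\beta(t-t_*)\,U(t-t_*)\mathbf 1 .$$
The summands have disjoint supports. This trajectory starts in $\mathcal W$ and is generated by
$$\omega(t)=\sum_{k_*}(T\dot\beta+\beta)(t-t_*)\,U(t-t_*)\mathbf 1,$$
which lies in $\mathcal W$ because $|T\dot\beta+\beta|\le1$.

Its load is $\mu_0(t)=\sum_{k_*}\beta(t-t_*)f_{\mathbf 1}(t-t_*)$. Let $z_0$ solve $\dot z_0=-z_0+\mu_0$ with $z_0(0)=0$, so that $|z_0|\le1/2$. By (B1), $|\mu_0(kh)|\le\delta$ for $k\in\mathcal K$. Hence the noise
$$\nu(kh):=-\mu_0(kh)-\tfrac\delta3z_0(kh)\quad(k\in\mathcal K),\qquad\nu(kh):=0\quad(k\notin\mathcal K)$$
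is admissible.

Together with $z(0)=0$, these data form a scenario, and so do their negatives. By linearity and induction on $b$, the STC receives in both the same samples as in the zero scenario. It therefore chooses the same sampling steps and inputs. The two regulated outputs differ from that of the zero scenario by $z_0$ and $-z_0$.

(a) Suppose $k_b<k_*<k_{b+1}$ in the zero scenario, and use the single free step $k_*$. The two scenarios change $\psi(k_*h)-\psi(k_bh)$ by $\pm(\frac12+\frac\delta3z_0(t_*))$. In one of them, this difference has modulus at least $\frac12-\frac\delta6>K\epsilon$, a contradiction.

(b) Suppose there are infinitely many free steps, and choose an infinite set of them as above. We have $\mu_0(t_*)=1/2$ and $|\dot\mu_0|\le(\pi+1/T)/2<3$. Thus, on $\mathcal J=[t_*-\frac16,t_*+\frac16]$ with $t_*\ge\frac16$,
$$\frac1{12}\le\int_{\mathcal J}\mu_0\,dt=\int_{\mathcal J}(\dot z_0+z_0)\,dt\le\frac73\max_{\mathcal J}|z_0|.$$
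It follows that $\limsup|z_0|\ge1/28$. One of the two scenarios then has $\limsup|z|\ge1/28$, a contradiction.

So there are only finitely many free steps. Every sufficiently late window of $2R-1$ steps meets $\mathcal K$, which proves the rate bound. $\square$

*Proof of Theorem 1.* Use Lemma 5 with $h=1$, $\delta=1/(41K)$ and $m=\lfloor(n-1)/2\rfloor$. Then $K\epsilon=14\sqrt2/41<\frac12-\frac\delta6$, so Lemma 8(a) applies. Lemma 7 gives $\rho_{\rm P}\le10/(\delta^3J)$. For $n\ge CK^2\ln(2K)$ with $C$ large, we have $J\ge1$, and this bound is at most $e^{-cn/K^2}$. $\square$

*Proof of Theorem 2(i) and (ii).* Take $h=\delta=1/(650K)$. Then $K\gamma_{\rm P}\le23/650<1/28$. By Lemmas 7 and 8(b), any pulse bank with $2m+1\le n$ gives

$$\Pi_\Lambda(n,K)\ge\frac{\delta J}{10Rs}.\tag{6}$$

For (i), use Lemma 5 with $m=\lfloor(n-1)/2\rfloor$. The right-hand side of (6) is at least $\delta^6J/40$. For $n\ge CK^2\ln(2K)$ with $C$ large, we have $Jh\ge1$ and $\delta^6J/40\ge e^{cn/K^2}$.

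For (ii), let $q$ be the largest power of two not exceeding $(n-1)/2$, and put $r=1+\lfloor\delta\sqrt q/C_0\rfloor$. Since $q\ge n/8$, the integer $r$ is at least a constant times $\sqrt n/K$. If $K\le c\sqrt n$ with $c$ small, then $r\ge5$, $q\ge\sqrt n$ and $\delta\ge C_0/\sqrt q$. Lemma 6 and (6) give
$$\Pi_\Lambda(n,K)\ge\frac{\delta^5(q^r-1)}{20C_0^2}\ge q^{r-5/2}\ge n^{r/4}.\qquad\square$$

**Remark 2.** Lemma 8 does not use the zero-order hold. The lower bounds remain valid if the STC may send an arbitrary input waveform at each sample.

## 6 Conclusions

With noisy output feedback, better set descriptions and exact optimization cannot bring STC within a constant factor of PETC over all plants. For $\Lambda$-tuned loops with $\Lambda\ge7$, a fixed loss $K\ge26\Lambda$ in the ultimate bound leaves a worst-case rate ratio of $e^{\Theta(n)}$. A loss of order $\sqrt n$ is necessary and sufficient to make that ratio polynomial.

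The separation is asymptotic. Our constants are not optimized, and the bounds say nothing about low-order plants such as the example of [1]. The lower bounds concern deterministic STC and use $\sigma=0$. Their disturbance sets are not ellipsoids: Theorems 1 and 2(i) use a product of discs, and Theorem 2(ii) uses a specially constructed convex body. The factor $\ln K$ between the exponents in Theorem 2(i) and (iii) remains open.

## A Proof of Lemma 3

**(a)** Suppose $|C_{\rm p}x+v|>\Lambda\bar v$ for some $x\in\mathcal X_{\rm w}(\kappa)$, $v\in\mathcal V$ and $\kappa\le N$. We may assume $\kappa\ge1$, because $\mathcal X_{\rm w}(0)=\{0\}\subseteq\mathcal X_{\rm w}(1)$.

At each PETC sampling step $k_b$, restart the disturbance that produces $x$. Plan noise $v$ for step $k_b+\kappa$ and zero noise in between. Multiply both the disturbance and the noise by a common sign.

If no sample intervenes, the input stays constant. Then
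$$\psi((k_b+\kappa)h)-\psi(k_bh)=e_0\pm(C_{\rm p}x+v),$$
where $e_0$ is determined at step $k_b$. Choose the sign for which this vector has norm greater than $\Lambda\bar v$. Definition 1 then forces $k_{b+1}\le k_b+\kappa$.

Repeating this gives a scenario with sampling rate at least $1/N>\rho_{\rm P}$, a contradiction.

**(b)** Assume $\varrho>1$. An eigenvalue of $A_{\rm p}$ with largest real part gives a real invariant subspace of dimension one or two. This subspace contains a centered segment or filled ellipse $\mathcal E$ that spans it and satisfies $\Phi\mathcal E=\varrho\mathcal E$. By observability, we can scale $\mathcal E$ so that $\max_{x\in\mathcal E}|C_{\rm p}x|=\bar v$.

Consider a fictitious copy $\bar\xi$ of the plant, with zero initial state, disturbance and noise. At each step $k>k^\circ$, just before the measurement, its state receives a jump $w_k\in(\varrho-1)\mathcal E$. Give the true plant zero disturbance and the initial state
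$$\xi_{\rm p}(0)=\sum_{k>k^\circ}\Phi^{-k}w_k\in\varrho^{-k^\circ}\mathcal E.$$
For $k^\circ$ large enough, this lies in $\mathcal X_0$ for every choice of jumps.

Under equal inputs,
$$\xi_{\rm p}(kh)-\bar\xi(kh)=\sum_{l>\max\{k,k^\circ\}}\Phi^{k-l}w_l\in\mathcal E.$$
Hence the noise $\nu(kh)=C_{\rm p}(\bar\xi(kh)-\xi_{\rm p}(kh))$ is admissible, and it makes the two measured outputs equal. Every PETC run of the fictitious plant thus has the measurements and sampling steps of a genuine scenario.

A sequence of $N$ jumps can produce any displacement in
$$(\varrho-1)(1+\varrho+\dots+\varrho^{N-1})\mathcal E=(\varrho^N-1)\mathcal E.$$
It can therefore change the output by a vector of norm $(\varrho^N-1)\bar v$. If $\varrho^N-1>\Lambda$, restart such a sequence at each $k_b\ge k^\circ$, choosing its sign as in (a). The sampling rate is again at least $1/N$, a contradiction. $\square$

## B Proof of Lemma 4

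**Lifting.** Work in the $d$-th symmetric tensor power of $\mathbb R^{n_{\rm p}}$. It has dimension at most $D$, and $\langle a^{\otimes d},x^{\otimes d}\rangle=(a^{\mathsf T}x)^d$. Define the compact sets
$$\mathcal Y_L:=\big\{\big((C_{\rm p}\Phi^k)^{\mathsf T}v\big)^{\otimes d}:\ 0\le k<L,\ |v|\le1\big\}.$$

Put $u:=QP$, so that $(D+1)u\le N$. The map $\Psi$ induced by $(\Phi^u)^{\mathsf T}$ shifts the index $k$ by $u$. Its eigenvalues have modulus at most $\varrho^{ud}$. By the Cayley–Hamilton theorem, $\Psi^D=\sum_{i<D}\alpha_i\Psi^i$ for some real $\alpha_i$. Using Lemma 3(b), these can be chosen with
$$\sum_i|\alpha_i|\le(1+\varrho^{ud})^D\le2^D(1+\Lambda)^d\le M:=(2+2\Lambda)^D.$$
Consequently,

$$\mathcal Y_{(D+1)u}\subseteq M\operatorname{aconv}\mathcal Y_{Du}.\tag{7}$$

**Choosing $L$.** Let $\mathcal H$ be the span of $\mathcal Y_{Du}$, and let $D'$ be its dimension, so that $1\le D'\le D$. For $Du\le L\le(D+1)u$, define
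$$\Delta(L):=\max_{y_1,\dots,y_{2D'-1}\in\mathcal Y_L}\det\sum_iy_iy_i^{\mathsf T},$$
with the determinant taken on $\mathcal H$. The function $\Delta$ is positive and nondecreasing.

By the Cauchy–Binet formula, this determinant is the sum of the squared determinants of all $D'$-element subfamilies. It is therefore even and convex in each $y_i$, and jointly homogeneous of degree $2D'$. Thus (7) gives
$$\Delta((D+1)u)\le M^{2D}\Delta(Du)\le2^Q\Delta(Du).$$
Since $u=QP$, some $L=Du+lP$ with $0\le l<Q$ satisfies $\Delta(L+P)\le2\Delta(L)$. For this choice, $L+P\le N$.

**Choosing $\mathcal I$.** Let $y_1,\dots,y_{2D'-1}$ attain $\Delta(L)$. Let $\mathcal I$ contain one time index for each of them, and put $G:=\sum_iy_iy_i^{\mathsf T}$.

Append any $y\in\mathcal Y_{L+P}$ to this family, and delete one of the $2D'$ vectors uniformly at random. Each $D'$-element subfamily survives with probability $1/2$. By Cauchy–Binet again,
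$$2\Delta(L)\ge\Delta(L+P)\ge\tfrac12\det(G+yy^{\mathsf T})=\tfrac12(1+y^{\mathsf T}G^{-1}y)\,\Delta(L).$$
Hence $y^{\mathsf T}G^{-1}y\le3$. The Cauchy–Schwarz inequality gives
$$\langle y,x^{\otimes d}\rangle^2\le3\sum_i\langle y_i,x^{\otimes d}\rangle^2\le6D\max_{i\in\mathcal I}|C_{\rm p}\Phi^ix|^{2d}.$$
Take $y=((C_{\rm p}\Phi^k)^{\mathsf T}v)^{\otimes d}$, maximize over $|v|\le1$, and take the $2d$-th root. $\square$

## C Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Take $a_i=1/m$, and draw the $\theta_i$ independently and uniformly from $(0,\pi)$. They are almost surely distinct. The choice of $J$ gives $\ln(4J)\le m\delta^2/32$.

For $t\ne0$, we have $\mathbb Ef_{\mathbf 1}(t)=\sin(\pi t)/(\pi t)$. At $t=kh$ with $|k|\ge R$, this is zero if $h=1$, and has modulus at most $\delta$ if $h=\delta$. By Hoeffding's inequality and the evenness of $f_{\mathbf 1}$, (B1) fails with probability at most
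$$2Je^{-m\delta^2/2}\le2J(4J)^{-16}<\tfrac12.$$

Let $\mathcal F$ be the convex hull of the functions $\pm\cos(\theta kh)$ and $\pm\sin(\theta kh)$, for $0\le k<J$. The supremum in Lemma 1 is nonnegative because $0\in\mathcal F$, and its mean is at most $\delta/2$. By Markov's inequality, it exceeds $\delta$ with probability at most $1/2$. We can therefore fix distinct frequencies for which it is at most $\delta$ and (B1) holds.

To verify (B2), let $x\in\mathcal D^m$. Suppose that $|f_x(kh)|>3\delta$ on a set of $s'\ge1$ indices in $[0,J)$. Summing over these indices, put
$$p(\theta):=\frac1{s'}\sum_k\operatorname{sign}(f_x(kh))\,e^{\mathrm j\theta kh}.$$
Both $\operatorname{Re}p$ and $\operatorname{Im}p$ belong to $\mathcal F$. Since $|p|$ is even and $h\le1$, Parseval's identity gives
$$\mathbb E|p|^2\le\frac1{2\pi}\int_{-\pi/h}^{\pi/h}|p(\theta)|^2\,d\theta=\frac1{hs'},$$
where the expectation is over a uniform $\theta\in(0,\pi)$. Using $|x_i|\le1$, we obtain
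$$3\delta<\frac1m\operatorname{Re}\sum_ix_ip(\theta_i)\le\mathbb E\big(|\operatorname{Re}p|+|\operatorname{Im}p|\big)+2\delta\le\sqrt{\frac2{hs'}}+2\delta.$$
Thus $s'<2/(h\delta^2)$. $\square$

*Proof of Lemma 6.* The hypothesis gives $\delta\ge C_0/\sqrt q$, so $Jh\ge1$. Write the roots in Lemma 2 as $e^{\mathrm j\vartheta_i}$ with $0<|\vartheta_i|<\pi$, and put $\eta:=(r-1)/\sqrt q\le\delta/C_0$.

Use the frequencies $|\vartheta_i|$, with weights proportional to $1+\cos\vartheta_i$. Merge repeated frequencies by adding their weights. Then $f_{\mathbf 1}=g/g(0)$, where
$$g(t):=\frac1q\operatorname{Re}\sum_i(1+\cos\vartheta_i)e^{\mathrm j\vartheta_it},\qquad g(0)\ge1-\eta\ge\tfrac12.$$

Define
$$\varphi(t):=\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos\theta)e^{\mathrm j\theta t}\,d\theta.$$
Two integrations by parts give $|\varphi(t)|\le C/(1+t^2)$. We therefore have the absolutely convergent Fourier expansion
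$$(1+\cos\theta)e^{\mathrm j\theta t}=\sum_{k\in\mathbb Z}\varphi(t-k)e^{\mathrm j\theta k}\qquad(|\theta|\le\pi).$$
Average it over $\theta=\vartheta_i$ and apply Lemma 2. This yields

$$|f_{\mathbf 1}(t)|\le2\eta\sum_{k\in\mathbb Z}|\varphi(t-k)|+2\sum_{l\in\mathbb Z}|\varphi(t-lJ)|\le C_1\eta+\frac{C_1}{1+\operatorname{dist}(t,J\mathbb Z)^2}.\tag{8}$$

Choose $C_0\ge C_1$, so that $C_1\eta\le\delta$. For $R\le|k|\le J$, we have $\operatorname{dist}(kh,J\mathbb Z)=|k|h\ge C_0/\delta$. The last term in (8) is then at most $\delta$, which proves (B1).

Set $\mathcal W:=\operatorname{aconv}\{U(t)\mathbf 1:t\in\mathbb R\}$. This is an invariant subset of $\mathcal D^m$ containing $\mathbf 1$. It has nonempty interior, because sines and cosines with distinct positive frequencies are linearly independent.

For $x=\pm U(t_0)\mathbf 1$, we have $|f_x(kh)|=|f_{\mathbf 1}(t_0+kh)|$. The points $t_0+kh$ with $0\le k<J$ are spaced by $h$ and lie in an interval shorter than $J$. Hence (8) gives
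$$\sum_{k=0}^{J-1}\max\{0,\,|f_x(kh)|-\delta\}\le\frac{C_2}{h}.$$
The left-hand side is continuous and convex in $x$, so the bound holds on all of $\mathcal W$. Each index with $|f_x(kh)|>3\delta$ contributes more than $2\delta$ to the sum. There are thus at most $C_2/(2\delta^2)$ such indices. Taking $C_0=\max\{4,C_1,C_2\}$ proves (B2). $\square$
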